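# Momentum Is Not a Step-size: Lower Bounds for All Coordinatewise Step-size Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-based attacks such as I-FGSM and adaptive attacks such as AdaI-FGM are projected gradient ascent with one step-size per coordinate. Can a sufficiently clever choice of these step-sizes do the work of momentum? We prove that it cannot. We consider smooth concave objectives, on an $l_\infty$ ball or without constraints, and let the step-sizes be any deterministic function of all past gradients and function values. No such rule guarantees an error of $o(t^{-5/3})$ at its iterates, whereas Nesterov's method guarantees $O(t^{-2})$. Even when the horizon $T$ is known and only an arbitrary final output is judged, the worst-case error is $\Omega((\log T)^{1/6}T^{-2})$. Both bounds also apply to cautious optimizers, whatever momentum they use internally. In contrast, full-matrix step-sizes attain $O(t^{-2})$ on unconstrained problems.

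## 1. Introduction

An adversarial example is usually generated by maximizing a loss over a small box around the input. The standard solvers follow the sign of the gradient [2, 3] or of a momentum term [4]. Tao et al. [1] observed that taking the sign amounts to giving each coordinate its own step-size. They replaced this step-size by one built from accumulated gradients. In their experiments, the resulting momentum-free attack AdaI-FGM came close to the momentum attack MI-FGSM. They concluded that adapting the step-size plays nearly the same role as changing the update direction. The viewpoint is developed further in [5].

This suggests a basic question. A coordinatewise rule chooses $d$ numbers in each iteration, so it can move anywhere in the orthant of the current gradient. It can also compute a momentum vector and follow it on every coordinate where the signs agree. *Is this enough to recover the acceleration that momentum provides? If not, is the obstacle the use of ascent directions, or the diagonal form of the step-size?*

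The lower bounds for step-size acceleration reviewed in Section 2.3 do not answer this, because they concern a single scalar step-size. Our contributions are as follows.

- We prove a polynomial separation. No adaptive coordinatewise rule has worst-case rate $o(t^{-5/3})$ (Theorem 3.1).
- We prove that the optimal rate $O(T^{-2})$ remains impossible with a known horizon, arbitrarily bad intermediate iterates and an arbitrary output (Theorem 3.2).
- We show that the diagonal form is responsible: positive semidefinite step-size matrices attain the optimal rate (Proposition 3.3).

## 2. Related work

### 2.1. Optimization problems

Let $x\in\mathbb R^d$ be the clean input, and let $\mathbf B=\{z:\|z-x\|_\infty\le\epsilon\}$ and $R=\epsilon\sqrt d$. We study
$$\max_{z\in\mathbf Q}J(z),\qquad \mathbf Q=\mathbf B\ \text{ or }\ \mathbf Q=\mathbb R^d. \tag{1}$$
As in the analysis of [1], the objective is concave.

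**Assumption 1.** *The function $J$ is concave on $\mathbb R^d$, its gradient is $L$-Lipschitz in the Euclidean norm, and it attains its global maximum $J^*$ in $\mathbf B$.*

Nesterov's method and its projected version have error at most $2LR^2/(t+1)^2$ at every iteration $t$ [6, 7]. In high dimension, no first-order method has a better order [8].

### 2.2. Gradient-based attack methods

Many methods have the form
$$x^{adv}_{t+1}=P_{\mathbf Q}\big[x^{adv}_t+H_t\nabla J(x^{adv}_t)\big],\qquad x^{adv}_0=x, \tag{2}$$
where $H_t$ is a nonnegative diagonal matrix.

- I-FGSM [3] takes $H_{t,ii}=\alpha/|\partial_iJ(x_t^{adv})|$ on coordinates with a nonzero derivative.
- AdaGrad [9], RMSProp [10] and AdaI-FGM [1] build $H_t$ from past squared gradients.
- Cautious optimizers [11] compute an arbitrary update and keep the coordinates whose signs agree with the gradient. Without weight decay, they too have the form (2).

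MI-FGSM and Nesterov's method do not have this form.

### 2.3. Acceleration by step-sizes

For predetermined scalar steps, the silver schedule attains $O(T^{-\log_2(1+\sqrt2)})$ [12]. Ma and Chen [13] proved that such schedules cannot reach $O(T^{-2})$, and the silver exponent is now known to be optimal [14, 15]. Guarantees at every iteration were asked for in [16]. For these, an $O(t^{-1.119})$ schedule is given in [17], an $\Omega(t^{-4/3})$ barrier in [18], and sharper barriers in [14, 15].

Adaptivity changes the picture, since an adaptive scalar rule attains $O(T^{-51/40})$ [19]. The closest lower bounds that we know are those of [20], for adaptive scalar rules with a guarantee at every iterate. We know of no earlier bound beyond the classical one that covers all adaptive diagonal rules.

We borrow three techniques. The first is the resisting oracle with staggered affine pieces [8]. The second is local smoothing by infimal convolution [21], also used in [13]. The third is to penalize a long step by changing the objective beyond the visited points, as in [16, 18, 20]. The new ingredient is the locking construction of Section 3.2.

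## 3. The limits of adapting step-size

### 3.1. Main results

A *step-size rule* is a deterministic procedure that runs (2). It chooses the nonnegative diagonal matrix $H_t$ as an arbitrary function of all iterates, values and gradients seen so far. It may know $L$, $\epsilon$, $d$ and $J^*$. Both theorems hold for either choice of $\mathbf Q$.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $t_0\ge1$, and let $d$ be sufficiently large in terms of $t_0$. For every step-size rule, there are an index $t\in[t_0,Ct_0^{6/5}]$ and a function $J$ satisfying Assumption 1 such that*
$$J^*-J(x^{adv}_t)\ge c\,\frac{LR^2}{t^{5/3}}.$$
*If $\mathbf Q=\mathbf B$, this holds even when the entries of $H_t$ may be negative.*

The next theorem places no requirement on intermediate iterates.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $T$ be sufficiently large, and let $d$ be sufficiently large in terms of $T$. Consider any step-size rule, possibly depending on $T$. Let $\hat x$ be any deterministic function of its first $T$ oracle answers. Then some $J$ satisfying Assumption 1 has*
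$$J^*-J(\hat x)\ge c\,(\log T)^{1/6}\,\frac{LR^2}{T^2}.$$

Thus averaging or extrapolating the iterates does not restore the optimal rate. Leaving the diagonal class does.

**Proposition 3.3.** *Let $\mathbf Q=\mathbb R^d$. There is an adaptive choice of positive semidefinite matrices $H_t$ in (2) such that $J^*-J(x_t^{adv})\le 8LR^2/(t(t+1))$ for all $t\ge1$ and all $J$ satisfying Assumption 1.*

The proofs are in the Appendix.

### 3.2. Why step-sizes cannot replace momentum

The classical lower bound reveals fresh coordinates one group at a time, and uses each group once. A step-size rule has an additional weakness: it cannot move a coordinate whose partial derivative is zero. We exploit this to use the same coordinates repeatedly.

Suppose that a block of coordinates must travel a distance $k$, and has just advanced by $D$. This move gives the adversary room to change the objective at the new point without changing any earlier answer. Using a few fresh coordinates, it makes the derivative vanish on a fraction of about $\sqrt{D/k}$ of the block. While these coordinates are locked, they are as good as fresh. The adversary arranges them in a second staggered chain, which holds back the whole block.

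The resulting delay is proportional to $(D/k)^{3/4}$. Many short moves therefore cost much more than a few long ones, and a fast rule must make long moves.

For Theorem 3.1, one long move suffices, because the objective can be changed to make the resulting iterate bad. For Theorem 3.2, each long move instead lets the adversary insert a delay. We force long moves at about $\log T$ scales and add up the delays.

### 3.3. Discussion

We do not prove matching upper bounds. In particular, Theorem 3.2 leaves open whether a coordinatewise rule with a known horizon can attain $T^{-2+o(1)}$.

The bounds are asymptotic and concern deterministic rules. The dimension in our construction is exponential in a power of the horizon. The hard objectives have many partial derivatives that vanish exactly. Methods that test trial points and then return to an earlier iterate are outside the class (2). Finally, the results concern optimization error and make no claim about transferability.

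## 4. Conclusion and future work

Coordinatewise step-sizes describe a broad family of attacks and optimizers, but no member of this family has the worst-case guarantee of Nesterov's method. The gap is polynomial when every iterate is judged, and unbounded when only the output is judged. Natural next questions are the exact exponents, randomized rules, and hard instances of polynomial dimension.

## A. Appendix

### A.1. The resisting oracle

**Normalization.** We switch to minimization. Give each coordinate a small mass $\nu$. Write $|A|$ for the mass of a set of coordinates, and $M=\nu d$ for the total mass. Norms and gradients refer to $\langle y,z\rangle=\nu\sum_i y_iz_i$. The iterates are $x_t$, with $x_0=0$, and the box is $[-\Delta,\Delta]^d$.

If $f$ is convex and $L_0$-smooth, with a global minimizer in this box, then
$$J(z)=-\frac{LR^2}{L_0M\Delta^2}\,f\Big(\frac{\Delta}{\epsilon}(z-x)\Big)$$
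satisfies Assumption 1. We will have $L_0\le3$, so it suffices to bound $(f-\min f)/(M\Delta^2)$ from below.

We use two properties of the rule. A coordinate with zero derivative does not move. When the step-sizes are nonnegative, a coordinate with positive derivative does not increase.

**The adversary.** The adversary maintains a convex function $F$, equal to the maximum of the constant $-\Delta/2$ and finitely many *pieces*. In step $t$, it sees $x_t$, modifies $F$, and returns the value and gradient of
$$f(y)=\min_z\Big\{F(z)+\tfrac12\|y-z\|^2\Big\} \tag{3}$$
at $x_t$. This function is convex and $1$-smooth. Let $p_t$ be the minimizer in (3) for $y=x_t$. Then
$$g_t:=\nabla f(x_t)=x_t-p_t\in\partial F(p_t),\qquad f(x_t)\ge F(p_t).$$

A modification in step $t$ is *admissible* if it decreases $F$ nowhere and preserves $F(p_\tau)$ for all $\tau<t$. It then preserves the minimizer and the minimum in (3) at every earlier iterate. Hence all earlier answers are unchanged. We use only admissible modifications, so the rule behaves identically on the final, fixed function.

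Every piece, except the last one in Section A.4, will be at most $-\Delta/2$ at $x^\circ=(-\Delta,\dots,-\Delta)$. Thus $\min f=f(x^\circ)=-\Delta/2$.

Define the *base level* by
$$b_{-1}=0,\qquad b_t=\min\{b_{t-1},F(p_t)\}.$$
A coordinate on which $F$ does not yet depend is *fresh*. It equals zero in all iterates and all points $p_\tau$ so far.

**Weights.** Let $\operatorname{avg}_A z$ denote the average of $z$ over $A$, and put
$$[z]_A=\operatorname{avg}_A\max\{z,-\Delta\}.$$
Our functions are built from such terms by maxima, convex combinations and additive constants. Section A.4 also uses some affine terms.

By the chain rule for subdifferentials, $g_t$ is described by a unit flow through the formula for $F$. A maximum distributes its weight among the arguments that attain it at $p_t$. A convex combination distributes its weight according to its coefficients. We fix one such flow in each step, adding the weights of repeated occurrences of a subformula.

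A term $[z]_A$ of weight $w$ contributes a vector supported on $A$, with entries in $[0,w/|A|]$. If $F$ depends on $A$ only through this term, then
$$[x_t]_A-w/|A|\le[p_t]_A\le[x_t]_A, \tag{4}$$
and $A$ does not move when $w=0$.

An *ordinary piece* in step $t$ is $b_{t-1}+[z]_Y$, where $Y$ is fresh and $|Y|=1$. Adding it is admissible, and (4) gives $b_t\ge b_{t-1}-1$.

**Lemma A.1.** *Suppose that $n_1$ vectors on a set $A$ have entries in $[-\Delta,\Delta]$. Prescribe the sizes of $n_2$ disjoint subsets of $A$, each with more than $n_1n_2\Delta^2/\eta^2$ elements. The subsets can be chosen so that the average of each vector on each subset is within $\eta$ of its average on $A$.*

*Proof.* Choose the subsets uniformly at random. The average on a subset with $n_0$ elements has variance at most $\Delta^2/n_0$. Apply Chebyshev's inequality and a union bound. ∎

### A.2. The locking construction

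A *probe* has a mass $m$, a range $k$, a nominal weight $\bar w$ and a jump threshold $D^*\le k/16$. Put
$$E=km/\bar w,\qquad D_{\min}=4kE^{-2/3},$$
and assume $E\ge1$.

To *release* the probe in step $t$, choose a fresh set $A_0$ of mass $m$ and add the piece $b_{t-1}+\rho(z)$, where $\rho=[z]_{A_0}$. This is admissible.

The probe grows into a tree of sets with root $A_0$. The children of a node partition it. Each node $A$ has a function $\rho_A$, with $\rho=\rho_{A_0}$ and with $\rho_A=[z]_A$ at a leaf.

A leaf is *live*, *jumped* or *retired*. A live leaf has a reference value $r_A\le0$ satisfying
$$r_A\le[p_\tau]_A\quad\text{for all earlier steps }\tau. \tag{5}$$
Initially the root is live and $r_{A_0}=0$. **Other pieces of $F$ may use the probe's coordinates only if those coordinates lie in jumped leaves.**

Before answering in step $t$, examine each leaf $A$ that is live at the start of the step. Put $\ell=[x_t]_A$ and $D=r_A-\ell$.

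1. If $D<D_{\min}$, do nothing.
2. If $D\ge\max\{D_{\min},D^*\}$, declare $A$ jumped. It remains a leaf forever.
3. Otherwise, split $A$ as described below.

In the last two cases, call $D_A=D$ the *drop* of $A$. After answering, replace $r_A$ by $\min\{r_A,[p_t]_A\}$ at every live leaf.

**Splitting.** Set
$$\xi=D/k,\qquad K=\Big\lfloor\sqrt{E\xi^{3/2}/8}\Big\rfloor\ge1,\qquad\delta=\frac{D}{4K}.$$
Partition $A$ into $V,G_1,\dots,G_K$, with $|G_j|=\varphi|A|/K$ for some $\varphi\in[\sqrt\xi/2,\sqrt\xi]$. Require each part $C$ to satisfy
$$\big|[y]_C-[y]_A\big|\le\delta/2\quad\text{for }y\in\{p_0,\dots,p_{t-1},x_t\}. \tag{6}$$
Take disjoint fresh sets $Y_1,\dots,Y_K$, each of mass $\mu|A|/K$ for some $\mu\in[\xi/2,\xi]$. Define the *lock* $\lambda$, the *chain* $\chi$ and the new function $\rho_A$ by
$$\lambda=\max_{j\le K}\big([z]_{Y_j}+\ell+D/2-j\delta\big),\qquad \chi=\max_{j\le K}\big(\rho_{G_j}-j\delta\big),\qquad\psi=\max\{\rho_V,\chi\},$$
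$$\rho_A=\max\Big\{\psi-\delta,\ \ (1-\varphi)\psi+\frac\varphi K\sum_{j=1}^K\max\{\rho_{G_j},\lambda\}\Big\}. \tag{7}$$

If the drops of $A$ and its ancestors sum to at least $k/2$, the children are retired. Otherwise they are live, with reference value $\ell-D/4$. This value satisfies (5), by (6). It also lies below each child's current average. Therefore **a child cannot split or jump until it has moved**.**Lemma A.2.** *For a given horizon and sufficiently small $\nu$, all these choices are possible. Every split is admissible. The probe uses total mass at most $2m$, and $\rho(x^\circ)=-\Delta$.*

*Proof.* Along any path, the drops of the split nodes sum to at most $k/2+D^*\le k$. The depth is therefore at most $k/D_{\min}$. All required masses and tolerances consequently have positive lower bounds that do not depend on $\nu$.

On a live leaf, $p_\tau\le x_\tau$. Also $x_\tau\le\Delta$ in the box, and $x_\tau\le0$ for nonnegative step-sizes. Hence the clipped entries lie in $[-\Delta,\Delta]$. For small $\nu$, the required sizes exist and Lemma A.1 gives (6).

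The second argument of (7) is at least $[z]_A$ everywhere. At an earlier point $p_\tau$, conditions (5) and (6) give
$$\chi\le[p_\tau]_V,\qquad \psi-\delta\le[p_\tau]_A,\qquad \lambda\le\ell+D/2\le[p_\tau]_{G_j}.$$
Thus $\rho_A(p_\tau)=[p_\tau]_A$. Since $F$ is nondecreasing in $\rho_A$, the split is admissible.

The sets $Y_j$ have total mass at most $\sum_{A\text{ split}}|A|D_A/k\le m$. Finally, $\ell+D\le0$ gives $\lambda(x^\circ)\le-\Delta$. Induction from the leaves then gives $\rho(x^\circ)=-\Delta$. ∎

Let $w_A$ be the weight of $\rho_A$ in the current step, and define its *load* by
$$u_A=\frac{w_A/|A|}{\bar w/m}.$$
Each split node has a counter $c_A$, equal to zero just before the step in which it is split. The node is *open* in a step if $c_A<K$ at the start of that step. Its counter then increases by $2+u_A$.

**Lemma A.3.** *If $c_A<K$ at the end of step $t$, then $Y_j$ and $G_j$ have weight zero in that step for all $j>c_A$. Moreover,*
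$$\lambda(p_t)>\ell+D/4,\qquad\chi(p_t)>\ell-D/4.$$

*Proof.* We use induction on the step. Let $c$ be the counter before the step, and put $u=u_A$ and $j_0=\lfloor c\rfloor+1$. The sets with index at least $j_0$ have not moved since the split. In particular, these $G_j$ are leaves that have not jumped.

The weight of $G_{j_0}$ is at most $w_A$, and that of $Y_{j_0}$ is at most $\varphi w_A$. Both $1/\varphi$ and $\varphi/\mu$ are at most $2/\sqrt\xi$. By (4), passing from $x_t$ to $p_t$ lowers either average by at most
$$u\,\frac kE\,\frac{2K}{\sqrt\xi}\le u\delta,$$
where we used $8K^2\le E\xi^{3/2}$. Hence
$$\lambda(p_t)\ge\ell+D/2-(j_0+u)\delta,\qquad \chi(p_t)\ge\ell-(j_0+u+\tfrac12)\delta. \tag{8}$$
The new counter satisfies $j_0+u+1\le c_A<K$. Since $K\delta=D/4$, the two stated inequalities follow.

For $j>c_A$, we have $[p_t]_{Y_j}\le0$ and $[p_t]_{G_j}\le\ell+\delta/2$. By (8), the $j$-th arguments of $\lambda$ and $\chi$ are strictly below their respective maxima. Also $[p_t]_{G_j}<\lambda(p_t)$. Both sets therefore have weight zero. ∎

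**Lemma A.4.** *If $A$ is open in step $t$, no grandchild of $A$ has been split by that step. Thus only the last two split nodes on a path can be open.*

*Proof.* Suppose that a child $C$ of $A$ was split with parameters $\ell_C,D_C$. At the iterate where this happened,
$$\rho_C\le\ell_C+D_C/2<\ell_C+D_C\le\ell_A-D_A/4.$$
Consider a step before $t$ in which the coordinates used by $\rho_C$ are still at that position. Their gradient is nonnegative, so the same strict upper bound holds at the point $p$ of that step.

By Lemma A.3, $\rho_C$ is then strictly below both the lock and the chain of $A$. Formula (7) gives it weight zero, so its coordinates do not move. By induction, they have not moved by step $t$. No child of $C$ can therefore have been split. ∎

Define the *cost* of the probe as the sum of $2+w_{A_0}/\bar w$ over the steps from its release onward. The next lemma says that a probe can be lowered cheaply only by long moves.

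**Lemma A.5.** *Let $c_0=4^{-5}36^{-4}$. Suppose that $\rho(p_t)\le-k$, and that the cost through step $t$ is at most $N$, where $N\le E^{2/3}/96$. Then there is a subset of $A_0$, of mass at least $m/2$, in which each coordinate $\omega$ either lies in a jumped leaf or satisfies*
$$\sum_{A\ni\omega,\ A\text{ split}}D_A^2\ \ge\ c_0\,k^2E^2/N^4. \tag{9}$$

*Proof.* In each step, charge $\omega$ the amount $2+u_A$ for its current leaf and for each open node containing it. The leaves form one antichain. By Lemma A.4, the open nodes form at most two more.

An antichain has total mass at most $m$ and total weight at most $w_{A_0}$. The mean total charge over $A_0$ is therefore at most $3N$. Hence coordinates of total mass at least $m/2$ are charged at most $6N$. Fix such an $\omega$ outside the jumped leaves, and let $\Sigma$ be the sum of the drops along its path.

We first show that $\Sigma\ge3k/8$. This is immediate if its leaf is retired, so suppose that the leaf is live.

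Follow the reference value along the path. A split with drop $D$ lowers it by $5D/4$. Apart from this, a step lowers it by at most
$$D_{\min}+u\,k/E\le D_{\min}(1+u),$$
where $u$ is the load of the current leaf. These latter losses sum to at most $6ND_{\min}\le k/4$.

Formula (7) also gives $\rho_A\ge\rho_C-D_A/2$ for each child $C$. Using the reference value at the end of step $t$, we obtain
$$-k\ge\rho(p_t)\ge-\tfrac74\Sigma-\tfrac k4.$$
This proves $\Sigma\ge3k/8$.

Now discard the last two split nodes on the path. Their drops sum to at most $k/8$, so the remaining numbers $\xi_A=D_A/k$ sum to at least $1/4$. By Lemma A.4, each remaining node has counter at least
$$K_A\ge\sqrt E\,\xi_A^{3/4}/6.$$
These counters are part of the charge to $\omega$. Thus $\sum\xi_A^{3/4}\le36N/\sqrt E$. Hölder's inequality gives
$$\frac14\le\sum\xi_A\le\Big(\sum\xi_A^{3/4}\Big)^{4/5}\Big(\sum\xi_A^2\Big)^{1/5},$$
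which implies (9). ∎

We also record a consequence of (4) and (5). If $A$ splits or jumps in step $t$, then
$$D_A\le[x_\tau]_A-[x_t]_A\le\operatorname{avg}_A(x_\tau-x_t)\qquad(\tau<t). \tag{10}$$
In the box, the second inequality is an equality. For nonnegative step-sizes, it follows from $x_t\le x_\tau$ on $A$.

### A.3. Proof of Theorem 3.1

Let $I\ge5$ be the least integer with $\kappa:=2^{15I}\ge t_0$. Put
$$T=2^{18I}=\kappa^{6/5},\qquad T_i=T8^{-i},\qquad\Delta=10\kappa.$$
Thus $T_I=\kappa$ and $T\le Ct_0^{6/5}$. Choose $\nu$ so that $1/\nu$ is an integer and $12\kappa\le M\le24\kappa$. Set aside $\lceil d/2\rceil$ *spare* coordinates.

In steps $0,\dots,\kappa$, add ordinary pieces. Then run phases $i=I-1,\dots,0$, where phase $i$ consists of the steps $T_{i+1}<t\le T_i$. At its start, release a probe with
$$m=k=\kappa2^{-i},\qquad\bar w=1,\qquad D^*=k/16.$$
Update this probe only during its phase. By Lemma A.2, the total mass used is at most $5\kappa+1$, so the spare coordinates are not needed.

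**Case 1: every probe satisfies $\rho(p_t)>-k$ throughout its phase.** Then
$$b_T\ge-(\kappa+1)-2\kappa\ge-4\kappa.$$
Since $\min f=-5\kappa$,
$$\frac{f(x_T)-\min f}{M\Delta^2}\ge\frac{1}{2400\,\kappa^2}=\frac{T^{-5/3}}{2400}.$$

**Case 2: the probe of some phase $i$ reaches $\rho(p_t)\le-k$.** Its cost is at most $N=3T_i$, and $E=\kappa^24^{-i}$. Our parameters give $N\le E^{2/3}/96$ and $E\le N^2$. In particular, the squared drop of a jumped leaf also exceeds the right side of (9).

Let $\sigma_t^2=\sum|A|D_A^2$, where the sum is over the nodes that split or jump in step $t$. These nodes are disjoint. By Lemma A.5,
$$\sum_{t\text{ in phase }i}\sigma_t^2\ \ge\ \frac{c_0mk^2E^2}{2N^4}\ =\ \frac{c_0}{162}\,\kappa^3T^{-2/3}2^{5i}\ \ge\ \frac{c_0}{162}\,\kappa^3T_i^{-2/3}.$$
The phase has at most $T_i$ steps, all later than $T_i/8$. One of them therefore satisfies
$$\sigma_t^2\ge c'M\Delta^2t^{-5/3}$$
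for an absolute constant $c'>0$.

For this step, let $v=-\sigma_t^{-1}\sum D_A\mathbf 1_A$. It is a unit vector, and (10) gives
$$\langle v,x_t-x_\tau\rangle\ge\sigma_t\qquad(\tau<t). \tag{11}$$
Let $e$ be the positive constant unit vector supported on the spare coordinates. Let $f$ now denote the function at the end of step $t-1$, and define
$$\tilde f(z)=f(z)+\tfrac12\big(\langle v,z-x_t\rangle+\sigma_t-\langle e,z\rangle\big)_+^2 .$$
This function is convex and $3$-smooth. By (11), it gives the same answers as $f$ at $x_0,\dots,x_{t-1}$. The rule therefore still produces $x_t$.

Take $z^\circ$ equal to $\Delta$ on the spare coordinates and $-\Delta$ elsewhere. Applying (11) with $\tau=0$ shows that the expression in parentheses at $z^\circ$ is at most
$$\langle v,z^\circ\rangle-\langle e,z^\circ\rangle\le0.$$
The last inequality holds because at least half of the coordinates are spare. Thus $\tilde f$ attains its minimum $-\Delta/2$ at $z^\circ$, whereas
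$$\tilde f(x_t)-\min\tilde f\ge\sigma_t^2/2\ge\tfrac12c'M\Delta^2t^{-5/3}.$$

In both cases the index lies in $[\kappa,T]$. When $\mathbf Q=\mathbf B$, the argument never used the sign of the step-sizes. ∎

### A.4. Proof of Theorem 3.2

**Parameters.** Put
$$S=\lfloor(\log_2T)/8\rfloor,\quad h=\lfloor c_1S^{1/6}\rfloor,\quad n=T/h,\quad\Delta=4n,\quad\beta=\frac1{48S},\quad a=\sqrt\beta,$$
where $c_1$ is a small absolute constant fixed below. Choose $\nu$ so that $\beta/\nu$ is an integer and $6T\le M\le12T$.

A probe of *scale* $s\in\{1,\dots,S\}$ has parameters
$$k=4^s\lceil\sqrt T\rceil,\qquad m=\frac{hk}S,\qquad\bar w=\frac1S,\qquad D^*=\frac{c_2k}{h^2},\qquad c_2=\frac{c_0}{2\cdot12^4}.$$
Thus $E=hk^2$. Its *quota* is $q=aD^*/12$. For large $T$, we have
$$h\ge1,\qquad k\le n/4,\qquad 1\le q\le k/6,\qquad a\le1/64,\qquad 12hk\le E^{2/3}/96.$$

At every step there is one *current* probe of each scale. It is *finished* at the end of the first step in which the base level is at least $k$ below its release level. We then stop updating it, and release its successor in the next step.

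The adversary runs through steps $0,\dots,T-1$, stopping early if $b_t\le-n$. We will show that this never happens.

**Sensors.** Suppose that leaves of a current probe jump in step $t$, and let $Z$ be their union. By (10) and Lemma A.1, applied to the clipped decrements, we can choose $\lfloor|Z|/\beta\rfloor$ disjoint subsets $B\subset Z$ of mass $\beta$ with
$$\operatorname{avg}_B(x_{t-1}-x_t)\ge D^*/2. \tag{12}$$
Call these sets *sensors*. Each sensor will be used at most once. Until then, its gradient is nonnegative and its coordinates do not increase.

An unused sensor is *spoiled* if $\operatorname{avg}_Bg_\tau>1/a$ in some earlier step, including a step before its creation. A sensor is *available* if it is unused and unspoiled, and its probe is current and has used fewer than $\lfloor q\rfloor$ sensors.

**The piece added in step $t$.** First update the probes and create the new sensors. If no sensor is available, add an ordinary piece.

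Otherwise, call this an *alarm step*, and use an available sensor $B$ of the largest possible scale. If it is the $i$-th sensor used by its probe, set $\theta=6q-3i$. Take a fresh set $Y$ of mass $1$, and add
$$\pi(z)=b_{t-1}+\theta+[z]_Y+a\operatorname{avg}_B(x_t-z). \tag{13}$$
This uses probe coordinates only in jumped leaves, as Section A.2 permits. Also
$$\pi(x^\circ)\le\theta-\Delta+a\Delta\le-\Delta/2.$$

The only negative contribution to $g_t$ on $B$ comes from (13), and it is at least $-a/\beta$ per coordinate. Hence
$$F(p_t)\ge\pi(p_t)\ge b_{t-1}+\theta-1-a^2/\beta=b_{t-1}+\theta-2. \tag{14}$$
Since $\theta\ge3q\ge3$, an alarm step does not lower the base level.

We check that adding (13) is admissible. Suppose that $B$ was created in step $t'\le t$, and write $b=b_{t-1}$. For $\tau<t$, the sensor is unspoiled, so
$$\pi(p_\tau)\le b+\theta+1+a\operatorname{avg}_B(x_t-x_\tau). \tag{15}$$

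- If $\tau<t'$, then (12) and monotonicity bound (15) by $b+\theta+1-aD^*/2\le b\le F(p_\tau)$.
- If $t'\le\tau<t$, then $B$ was available in every step from $t'$ to $t$. These were all alarm steps, for the same probe or for a larger scale, and the base level stayed equal to $b$. Quotas grow by a factor of four between scales, so $\theta_\tau\ge\theta+3$. By (14) and (15), $F(p_\tau)\ge b+\theta+1\ge\pi(p_\tau)$.

This proves admissibility.

**Cheap probes cause many alarms.** Call a finished probe *cheap* if its cost while current was at most $N=12hk$. In its finishing step, $\rho(p_t)\le-k$. Along each path,
$$\sum_{A\text{ split}}D_A^2\le D^*k<c_0k^2E^2/N^4.$$
Lemma A.5 therefore shows that its jumped leaves have total mass at least $m/2$.

The probe was current for at most $N/2$ steps. In each step, mass less than $\beta$ was left over when sensors were formed. The total leftover is at most $N\beta/2=m/8$. At least
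$$\frac{3m}{8\beta}=18hk$$
sensors were thus created.

The weights received by the probe sum to at most $N/S$. Sensors are disjoint, and each spoiled one accounts for more than $\beta/a$ of this sum. The number of spoiled sensors is therefore at most
$$\frac{aN}{\beta S}=576\,ahk\le9hk.$$

The finishing step lowered the base level, so no sensor was available in that step. Since at least $9hk\ge q$ sensors were unspoiled, the probe must have filled its quota. Each cheap probe therefore accounts for $\lfloor q\rfloor\ge q/2$ alarm steps.

**The base level stays above $-n$.** Suppose that it reaches $-n$. It falls by at most one per step, so at least
$$\frac n{k+1}-1\ge\frac n{2k}$$
probes of each scale have finished. The ranges of all finished probes sum to at least $nS/2$.

In each step, the current probes have total weight at most one, and hence total cost at most $3S$. Finished probes that are not cheap consequently have total range at most
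$$\frac{3ST}{12h}=\frac{nS}4.$$
The cheap probes thus have total range at least $nS/4$. Counting their alarm steps gives
$$hn=T\ge\frac{ac_2}{24h^2}\cdot\frac{nS}4,\qquad\text{so}\qquad h^3\ge\frac{c_2\sqrt S}{96\sqrt{48}}.$$
This is a contradiction if $c_1^3<c_2/(96\sqrt{48})$.

**The output.** Each scale releases at most $2n/k$ probes, so all probes together use mass at most $4hn=4T$. Ordinary and alarm pieces use fresh mass $T$. A fresh set $Y$ of mass $1$ therefore remains.

Given $\hat x$, choose signs $s_i$ on $Y$ with $s_i\hat x_i\ge0$, and add the admissible affine piece
$$b_{T-1}+\operatorname{avg}_Y(s_iz_i).$$
Its gradient has norm one, so (3) gives
$$f(\hat x)\ge b_{T-1}-\tfrac12\ge-n-\tfrac12.$$
Changing $x^\circ$ to $-\Delta s_i$ on $Y$ gives a point of the box where $f=\min f=-2n$. Finally,
$$\frac{f(\hat x)-\min f}{M\Delta^2}\ge\frac{n/2}{12T\cdot16n^2}=\frac{h}{384\,T^2},$$
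and $h$ has order $(\log T)^{1/6}$. ∎

### A.5. Proof of Proposition 3.3

We adapt the relaxed coupling argument of [22]. Let $f=-J/L$, with minimizer $x^*$ and minimum $f^*$, and use the usual Euclidean norm. Put
$$a_t=t/4,\qquad A_t=t(t+1)/8,\qquad y_0=z_0=x_0.$$
For $t\ge1$, define
$$w_t=\frac{A_{t-1}y_{t-1}+a_tz_{t-1}}{A_t},\qquad v=w_t-x_{t-1}.$$
If $\langle\nabla f(x_{t-1}),v\rangle<0$, use the step-size matrix
$$\frac{vv^\top}{|\langle\nabla f(x_{t-1}),v\rangle|},$$
which gives $x_t=w_t$. Otherwise use the zero matrix, so that $x_t=x_{t-1}$. In both cases, $g_t=\nabla f(x_t)$ satisfies $\langle g_t,x_t-w_t\rangle\le0$.

Set $y_t=x_t-g_t$ and $z_t=z_{t-1}-a_tg_t$, and define
$$\Phi_t=A_t(f(y_t)-f^*)+\tfrac12\|z_t-x^*\|^2.$$
Convexity and $a_t^2\le A_t/2$ give
$$A_t(f(x_t)-f^*)+\tfrac12\|z_t-x^*\|^2\le\Phi_{t-1}+\tfrac14A_t\|g_t\|^2. \tag{16}$$
Smoothness gives $f(y_t)\le f(x_t)-\frac12\|g_t\|^2$, and hence
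$$\Phi_t\le\Phi_{t-1}-\tfrac14A_t\|g_t\|^2.$$
Thus $\frac14A_t\|g_t\|^2\le\Phi_{t-1}\le\Phi_0\le R^2/2$. Substituting in (16) yields $f(x_t)-f^*\le R^2/A_t$, as claimed. ∎
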